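# BATCH-NORMALIZED SHALLOW RELU NETWORKS UNLEARN AFTER TIME EXPONENTIAL IN THE WIDTH

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Margin-based test error bounds for two-layer ReLU networks with batch normalization (BN) expire at a time that depends on the width $m$. Without normalization, such bounds hold forever. We show that the expiry is real, and that in the worst case it occurs at time $e^{\Theta(m)}$. Under a margin assumption, gradient descent (GD) keeps a small test error until time $e^{m/C}$. On the other hand, we give a noiseless problem, consisting of two arbitrarily tight and well-separated clusters, on which the test error is zero until time $e^{m/C}$ and exceeds 99% at *every* time after $e^{Cm}$. The training error stays zero throughout. The result covers constant-step GD on all layers from Gaussian initialization, with no weight decay and no assumption on the trajectory.

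## 1 INTRODUCTION

An unnormalized two-layer ReLU network cannot be trained for too long on data with a good margin. Telgarsky (2022) proved that gradient flow reaches small test error and keeps it at all later times.

The paper *Test error guarantees for batch-normalized shallow ReLU networks trained with gradient descent*, cited below as [TEG], carries this margin technique over to BN (Ioffe & Szegedy, 2015). Its guarantees come with a horizon. Its abstract quotes $t\approx e^{\gamma^2m}/n$, and the width condition in its theorems allows $\ln t\lesssim(\gamma^2m)^{2/3}$. Limits of this kind usually just mark the point where a proof loses control of the weights. We ask whether the network itself fails there.

It can. After time $e^{\Theta(m)}$, the network may abandon a feature that separates the classes with an almost optimal margin, and reverse nearly all of its test predictions. The cause is that BN divides by the standard deviation of each preactivation. Any within-class variation of a feature, however small, then lowers the normalized margin. GD eventually trades that feature for one without such variation, even if this requires memorizing the sample.

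### 1.1 CONTRIBUTIONS

1. **No failure before time $e^{m/C}$ (Theorem 2.1).** Under a margin assumption, small-step GD has low test error at every iterate from constant time up to $e^{m/C}$. With the other parameters fixed, this raises the exponent in [TEG] from $m^{2/3}$ to $m$.

2. **The predictor after time $e^{Cm}$ (Theorem 2.2).** On two tight clusters we follow the entire trajectory. The network first labels both clusters correctly. From time $e^{Cm}$ on, it agrees with the minimum-norm least-squares interpolator, up to a small error and a positive rescaling on each side of the decision boundary.

3. **Reversal (Theorem 2.3).** For every $\alpha>0$, the test error can go from $0$ to $1-\alpha$ with a class-balanced sample, and from $0$ to $\frac12-\alpha$ with an i.i.d. sample. Hence the exponent $m$ in Theorem 2.1 is optimal, and Telgarsky's all-time guarantee has no analogue with BN.

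Our constants depend on the sample size, the dimension and the BN constant $\epsilon>0$, and we do not track them. In particular, the widths we need may exceed the cap $m\le\delta e^{d/8}$ imposed in [TEG].

### 1.2 RELATED WORK

**Implicit bias of BN.** The closest work is Cao et al. (2023). They show that batch-normalized *linear* models and linear CNNs with $\epsilon=0$ tend to a uniform margin, and give examples where this improves test error. Kunin et al. (2023) derive KKT conditions for normalized networks under gradient flow, assuming separation and directional convergence. Ergen et al. (2022) relate optimal BN networks to whitening. These works do not determine the test error along the trajectory of a ReLU network, or a time scale in the width.

**Harm from normalization.** Whitening can damage generalization (Wadia et al., 2021), and normalization favors low-variance features (Taghanaki et al., 2022). Our limit has the decision boundary of the least-squares interpolator, whose normal is the maximal data piling direction of Ahn & Marron (2010). The work in this paper is to prove that the nonlinear network gets there, and when.

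**Late changes in test error.** Lyu et al. (2024) introduced *misgrokking*, a late drop in test accuracy. Their example is a diagonal linear network with large initialization and weight decay, in which the accuracy is observed to fall to about 50%. Moroshko et al. (2020) show, also for diagonal networks, that leaving the kernel regime can require exponentially small loss.

**Techniques.** We borrow the smoothed margin of Lyu & Li (2020), and the sum of loss derivatives used in the perceptron arguments of Ji & Telgarsky (2020). Schechtman & Schreuder (2025) treat discrete steps on nonsmooth homogeneous networks, assuming that the normalized margin stays positive. We have to prove this property, with bounds uniform in $m$. Our Lemma E.1 is an elementary relative of the stratification arguments of Davis et al. (2020) and Chzhen & Schechtman (2026).

### 1.3 NOTATION

**Data.** The sample is $(x_i,y_i)_{i\le n}$, with $x_i\in\mathbb R^d$ and $y_i\in\{\pm1\}$. All inputs satisfy $\|x\|\le2$. The bound is immaterial, since halving the inputs and dividing $\epsilon$ by four leaves the network unchanged. Write $\hat{\mathbb E}$ for the average over $i$, and $\|z\|_n^2=\hat{\mathbb E}z^2$. Put
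$$\mu=\hat{\mathbb E}x,\qquad \bar x=x-\mu,\qquad \Sigma=\hat{\mathbb E}\,\bar x\bar x^\top,\qquad N(v)=\sqrt{v^\top\Sigma v+\epsilon}.$$

**Architecture and initialization.** As in [TEG], with $\sigma$ the ReLU and $W=(a,c,V)$,
$$f(x;W)=\sum_{j\le m}a_j\psi_j(x;W),\qquad \psi_j(x;W)=\sigma\Big(c_j\frac{\langle v_j,\bar x\rangle}{N(v_j)}\Big).$$
Initially $c_j=1$, while $a_j\sim\mathcal N(0,1/m)$ and $v_j\sim\mathcal N(0,I/d)$ are independent. The training statistics $\mu,\Sigma$ are also used at test time.

**Gradient descent.** Let $p_i=y_if(x_i;W)$, $\ell(p)=\ln(1+e^{-p})$ and $\widehat{\mathcal R}=\hat{\mathbb E}\,\ell(p)$. GD is $W_{t+1}=W_t-\eta\,\partial\widehat{\mathcal R}(W_t)$, where $\sigma'(0)$ is any fixed number in $[0,1]$. We call $\eta t$ the *time*. The test error is $\mathrm{err}(t)=\Pr[yf(x;W_t)\le0]$. Finally, put
$$r_i=-\ell'(p_i),\qquad G=\hat{\mathbb E}r,\qquad \tau_t=\sum_{t'<t}\eta G_{t'},\qquad B=\tfrac12\big(\|a\|^2+\|c\|^2\big).$$
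We call $\tau_t$ the *clock*.

### 1.4 MARGINS AND THE DECOY DATASET

A sample has *margin $\gamma$* if some unit vector $\bar a$ satisfies
$$y_i\langle\bar a,\psi(x_i;W_0)\rangle\ge\gamma\sqrt m\qquad\text{for all }i.$$
This is the outer-layer margin $\gamma_a$ of [TEG], with the reference inner layer taken at initialization.

Let $\pi_\pm$ be the class fractions. Set
$$\gamma_*=\sqrt{\pi_+\pi_-},\qquad \kappa_\pm=\gamma_*/\pi_\pm,\qquad \hat y_i=y_i\kappa_{y_i}.$$
Thus $\hat y=(y-\hat{\mathbb E}y)/(2\gamma_*)$ is the label standardized to mean $0$ and variance $1$.

**Definition 1.1.** A sample is *$\rho$-clustered* around a unit vector $u$ if $\|x_i-y_iu\|\le\rho$ for all $i$. It is *admissible* if

1. $\pi_\pm\in[\frac13,\frac23]$;
2. either $\pi_+=\pi_-$, or the larger class consists of copies of one point;
3. the system $\langle w,\bar x_i\rangle=\hat y_i$, $i\le n$, is solvable.

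We write $w^*$ for the minimum-norm solution. For admissible samples, $\gamma_*\ge0.47$ and $\kappa_\pm\in[1/\sqrt2,\sqrt2]$.

**Definition 1.2 (Decoy dataset).** Given $\alpha\in(0,\frac16]$ and $\rho\in(0,\frac12]$, let
$$P=e_1+\rho e_2,\qquad P'=(1+\rho)e_1+\rho e_2,\qquad X_k=e_1-\rho e_2+\rho e_k\quad(3\le k\le d).$$
The law $\mathcal P$ gives mass $\alpha/4$ to each of $P$ and $P'$, and spreads the rest uniformly over the $X_k$.

- Under $\mathcal D_1$, the label $y$ is uniform and $yx\sim\mathcal P$.
- Under $\mathcal D_2$, with probability $\frac{1-\alpha}2$ we have $y=1$ and $x\sim\mathcal P$. Otherwise $(x,y)=(-P,-1)$.

Both problems are $2\rho$-clustered around $e_1$, and $y\langle e_1,x\rangle\ge1$ always. The second coordinate is a decoy: its sign is correct on $\pm P,\pm P'$ and wrong on the $\pm X_k$.

**Proposition 1.1.**

1. If $\rho$ is small enough in terms of $n,d,\epsilon$, every admissible $\rho$-clustered sample has margin $\frac1{10\sqrt{1+\epsilon d}}$, with probability tending to $1$ as $m\to\infty$.
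2. Suppose a decoy sample satisfies conditions 1 and 2 of Definition 1.1 and contains $P,P',-P$. Then it is admissible and $\langle w^*,e_1\rangle=0$. If neither of $\pm X_k$ occurs in it, then $y\langle w^*,yX_k-\mu\rangle=-\kappa_{-y}$ for $y=\pm1$.

## 2 FORMAL STATEMENTS AND PROOF SKETCHES

The first theorem holds for all distributions.

**Theorem 2.1 (No early failure).** Given $n,d$ and $\epsilon,\gamma,\delta>0$, there is $C$ with the following property. Let $m\ge C$ and $\eta\le1/(Cm)$, and draw the sample i.i.d. from any distribution. With probability at least $1-\delta$, if the sample has margin $\gamma$, then
$$\mathrm{err}(t)\le O\left(\Big(1+\frac1{\gamma\sqrt{\epsilon d}}\Big)\sqrt{\frac{\ln(2/\delta)}n}\right)\qquad\text{whenever }1\le\eta t\le e^{m/C}.$$
The $O(\cdot)$ hides an absolute constant.

The second theorem describes the network on both sides of the horizon. Its step sizes include the choice $\eta\asymp m^{-1/3}$ of [TEG].

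**Theorem 2.2 (Two clusters).** Given $n,d$ and $\epsilon,\delta>0$, there are $\rho_0,\eta_0,C_0>0$ with the following property. For each admissible $\rho_0$-clustered sample and each $\zeta>0$ there is $C$ such that, if $m\ge C$ and $\eta\le\eta_0$, then with probability at least $1-\delta$:

1. the training error is zero whenever $\eta t\ge C_0/m$;
2. whenever $C_0/m\le\eta t\le e^{m/C_0}$, we have $yf(x;W_t)>0$ for all $(x,y)$ with $\|x-yu\|\le\rho_0$;
3. whenever $\eta t\ge e^{Cm}$,
$$\sup_{\|x\|\le2}\left|\frac{f(x;W_t)}{B_t}-\pi_+\sigma(\langle w^*,\bar x\rangle)+\pi_-\sigma(-\langle w^*,\bar x\rangle)\right|\le\zeta .$$

**Theorem 2.3 (Reversal).** Let $\alpha\in(0,\frac16]$, $\delta\in(0,1)$ and $\epsilon>0$. Let $n\ge2\alpha^{-2}\ln(8/\delta)$ be even, and let $d=2+\lceil2n/\alpha\rceil$. For every sufficiently small $\rho>0$ there are $C,\eta_0>0$ such that, for all $m\ge C$ and $\eta\le\eta_0$, the following holds with probability at least $1-\delta$.

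| Training sample | $C/m\le\eta t\le e^{m/C}$ | every $\eta t\ge e^{Cm}$ |
|---|---|---|
| $n/2$ independent draws from each class of $\mathcal D_1$ | $\mathrm{err}(t)=0$ | $\mathrm{err}(t)\ge1-\alpha$ |
| $n$ i.i.d. draws from $\mathcal D_2$ | $\mathrm{err}(t)=0$ | $\mathrm{err}(t)\ge\frac12-\alpha$ |

The training error is zero in both time ranges.

By Proposition 1.1, the bound of Theorem 2.1 on $\mathcal D_2$ tends to zero as $n\to\infty$. So $e^{m/C}$ cannot be replaced there by $e^{Cm}$.

The failure is due to normalization. After halving the inputs, $\mathcal D_2$ has linear margin $\frac12$. For the unnormalized network of width $\Omega(\ln^2(n/\delta))$, Telgarsky (2022, Section 2.2) then shows that gradient flow has test error $O((\ln^3n+\ln(1/\delta))/n)$ at all sufficiently late times, with probability $1-15\delta$.

The proof of Theorem 2.2 has four steps.

1. **The clock sets the horizon.** One unit of clock changes the neurons by a constant amount and adds order $m$ to the margins. Since $G\approx e^{-\min_ip_i}$, a constant amount of clock takes time $e^{\Theta(m)}$.

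2. **Early phase.** For a bounded clock, the network cannot resolve the inside of a cluster. Most neurons follow a three-dimensional ODE, which brings the normalized margin $\min_ip_i/B$ close to its largest possible value $\gamma_*$.

3. **Late phase.** Near $\gamma_*$ there are no other critical values. The deficit $D=\gamma_*-\min_ip_i/B$ behaves like a solution of $dD/d\tau\le-D^2/K$, with $K$ independent of $m$. A single step across a ReLU kink may hurt, so we prove this over long blocks of steps.

4. **Rigidity.** When $D$ is small, almost all weight lies on neurons whose normalized preactivations are close to $\pm\hat y$. Because $\epsilon>0$, their normalization factors are also large, which erases the initialization. Hence $v_j/N(v_j)\approx\pm w^*$.

## 3 CONCLUSION AND OPEN PROBLEMS

With BN, a large margin protects the test error for time $e^{\Theta(m)}$, and in general no longer.

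**Quantitative horizon.** How does the constant in the exponent depend on $\gamma$, $n$ and $\epsilon$? Can the cluster radius be independent of $n$?

**Other samples and algorithms.** Condition 2 of Definition 1.1 makes $\gamma_*$ the optimal margin. We do not know the limit without it. We also leave open $\epsilon=0$, weight decay and minibatch statistics.

## REFERENCES

- [TEG] Test error guarantees for batch-normalized shallow ReLU networks trained with gradient descent. Manuscript.
- Ahn, Marron. The maximal data piling direction for discrimination. *Biometrika*, 2010.
- Cao, Zou, Li, Gu. The implicit bias of batch normalization in linear models and two-layer linear convolutional neural networks. COLT, 2023.
- Chzhen, Schechtman. On convergence rates of subgradient descent on semialgebraic functions. arXiv:2604.17060, 2026.
- Davis, Drusvyatskiy, Kakade, Lee. Stochastic subgradient method converges on tame functions. *Found. Comput. Math.*, 2020.
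- Ergen, Sahiner, Ozturkler, Pauly, Mardani, Pilanci. Demystifying batch normalization in ReLU networks. ICLR, 2022.
- Ioffe, Szegedy. Batch normalization. ICML, 2015.
- Ji, Telgarsky. Polylogarithmic width suffices for gradient descent to achieve arbitrarily small test error with shallow ReLU networks. ICLR, 2020.
- Kunin, Yamamura, Ma, Ganguli. The asymmetric maximum margin bias of quasi-homogeneous neural networks. ICLR, 2023.
- Ledoux, Talagrand. *Probability in Banach Spaces*. Springer, 1991.
- Lyu, Jin, Li, Du, Lee, Hu. Dichotomy of early and late phase implicit biases can provably induce grokking. ICLR, 2024.
- Lyu, Li. Gradient descent maximizes the margin of homogeneous neural networks. ICLR, 2020.
- Moroshko, Woodworth, Gunasekar, Lee, Srebro, Soudry. Implicit bias in deep linear classification: initialization scale vs training accuracy. NeurIPS, 2020.
- Schechtman, Schreuder. The late-stage training dynamics of (stochastic) subgradient descent on homogeneous neural networks. arXiv:2502.05668, 2025.
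- Shalev-Shwartz, Ben-David. *Understanding Machine Learning*. Cambridge, 2014.
- Taghanaki et al. Counterbalancing teacher: regularizing batch normalized models for robustness. arXiv:2207.01548, 2022.
- Telgarsky. Feature selection with gradient descent on two-layer networks in low-rotation regimes. arXiv:2208.02789, 2022.
- Wadia, Duckworth, Schoenholz, Dyer, Sohl-Dickstein. Whitening and second order optimization both make information in the dataset unusable during training, and can reduce or prevent generalization. ICML, 2021.

## A UPDATES AND INITIALIZATION

Throughout, $\eta\le1/(2\sqrt n)$ and $m$ is large. Constants $K$ may change from line to line, but never depend on $m$, $\eta$ or $t$. They may depend on the sample only in Appendices E and F.

Write $N_j=N(v_j)$, $z_{ji}=\langle v_j,\bar x_i\rangle/N_j$, $o_{ji}=\sigma'(z_{ji})$ and $q_i=r_i/G$. Define
$$\lambda_j=\hat{\mathbb E}[qy\,\sigma(z_j)],\qquad g_j=\frac{a_jc_j}{N_j}\,\hat{\mathbb E}\big[(qy\,o_j-\lambda_jz_j)\bar x\big].$$
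We have $\hat{\mathbb E}q=1$, $\hat{\mathbb E}z_j=0$ and $\|z_j\|_n^2=1-\epsilon/N_j^2$. In particular $|z_{ji}|,|\lambda_j|\le\sqrt n$. Moreover
$$\nabla N_j=\hat{\mathbb E}[z_j\bar x],\qquad \nabla z_{ji}=(\bar x_i-z_{ji}\nabla N_j)/N_j .$$
Hence $N_j$, $1/N_j$ and $z_{ji}$ have bounded first and second derivatives in $v_j$.

While $c_j>0$, a step of GD with $\Delta\tau=\eta G$ is
$$\Delta a_j=\Delta\tau\,c_j\lambda_j,\qquad \Delta c_j=\Delta\tau\,a_j\lambda_j,\qquad \Delta v_j=\Delta\tau\,g_j. \tag{1}$$
We also record that
$$\sum_ja_jc_j\lambda_j=\hat{\mathbb E}[qp],\qquad \langle v_j,g_j\rangle=a_jc_j\lambda_j\,\epsilon/N_j^2 . \tag{2}$$

**Lemma A.1.** Suppose $\max_j|a_j(0)|<1$. Then $|a_j|<c_j\le2e^{\sqrt n\tau_t}$ at all times. Over one unit of clock, $a_j^2+c_j^2$ changes by a factor of at most $e^{4\sqrt n}$. Furthermore
$$\eta t\le2\tau_t\exp\big(2\sqrt n\,m\,e^{2\sqrt n\tau_t}\big). \tag{3}$$

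*Proof.* By (1), a step multiplies $c_j\pm a_j$ by $1\pm\Delta\tau\lambda_j\in[e^{-2\sqrt n\Delta\tau},e^{\sqrt n\Delta\tau}]$. This gives the first two claims, and also $B_t\le2me^{2\sqrt n\tau_t}$. Since $|p_i|\le\sqrt nB$, we have $G\ge\frac12e^{-\sqrt nB}$. Summing over steps gives (3). ∎

Let $R_j=1+\|v_j(0)\|$.

**Lemma A.2.** With probability at least $1-\delta/4$,
$$\max_j|a_j(0)|\le m^{-1/3},\quad \sum_jR_j\le3m,\quad \|V_0\|_{\rm op}\le2\sqrt{m/d},\quad \sup_{\|x\|\le2}|f(x;W_0)|\le K_0:=\frac{64}{\delta\sqrt\epsilon}.$$

*Proof.* The first three events have probability tending to $1$, by Gaussian tails and the law of large numbers. For the last, apply the contraction principle (Ledoux & Talagrand, 1991, Theorem 4.12) to the signs of the $a_j$:
$$\mathbb E\sup_x|f(x;W_0)|\le2\cdot4\cdot\mathbb E\Big\|\sum_ja_jv_j/N_j\Big\|\le8/\sqrt\epsilon .$$
Now use Markov's inequality. ∎

We work on this event from now on.

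**Lemma A.3.** Fix $T$. There is $K=K(T,n,d,\epsilon,\delta)$ such that, whenever $\tau=\tau_t\le T$ and $\|x\|\le2$,
$$|a_j-a_j(0)|\le K\tau,\qquad |c_j-1|+\|v_j-v_j(0)\|\le K\tau(\tau+m^{-1/3}),$$
$$\psi_j(x;W_t)\le KR_j,\qquad |\psi_j(x;W_t)-\psi_j(x;W_0)|\le KR_j\tau(\tau+m^{-1/3}).$$
At training points, $R_j$ can be replaced by $1$. Furthermore
$$\eta t\le K\tau e^{Km\tau}. \tag{4}$$

*Proof.* Lemma A.1 bounds $c_j$, and $\|g_j\|\le K|a_j|c_j$. Summing (1) gives the first line. The map $v\mapsto\langle v,\bar x\rangle/N(v)$ and its gradient are bounded by $K(1+\|v\|)$, and by $K$ at training points. This gives the second line. It follows that $|p_i|\le K_0+Km\tau$. So $G\ge e^{-Km\tau}/K$ up to step $t$, which gives (4). ∎

## B GENERALIZATION BEFORE THE HORIZON

*Proof of Theorem 2.1.* Apply Lemma A.3 with $T=1$. Consider steps with $\tau_t\le\tau_*$, where $\tau_*$ is a small constant.

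**Margin growth.** Write $\Delta a=\Delta\tau\,\bar g$, with $\bar g=\hat{\mathbb E}[qy\,\psi(x;W_t)]$. Each feature has moved by at most $K\tau_*$, so
$$\|\bar g\|\ge\langle\bar a,\bar g\rangle\ge\gamma\sqrt m/2 .$$
In one step, $\psi_j(x_i)$ changes by at most $K|a_j|\Delta\tau$. Therefore
$$|\Delta p_i|\le Km\Delta\tau\le1,\qquad \hat{\mathbb E}[q\Delta p]\ge\Delta\tau\big(\|\bar g\|^2-Km(\tau_*+m^{-1/3})^2\big).$$
For $|\Delta p_i|\le1$ we have $\ell(p_i+\Delta p_i)\le\ell(p_i)-r_i\Delta p_i+2r_i(\Delta p_i)^2$. Taking $\tau_*$ and $\eta m$ small gives
$$\Delta\widehat{\mathcal R}\le-\tfrac12G\,\Delta\tau\|\bar g\|^2 .$$

Let $\Phi=-\ln\widehat{\mathcal R}-n\widehat{\mathcal R}$, a convex function of $\widehat{\mathcal R}$. Since $r_i=1-e^{-\ell(p_i)}\ge\ell(p_i)/(1+n\widehat{\mathcal R})$, we get $\Delta\Phi\ge\frac12\Delta\tau\|\bar g\|^2$. Also $p_i=-\ln(e^{\ell(p_i)}-1)\ge\Phi-\ln n$, and initially $\Phi\ge-K$.

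Let $L_t=\sum_{t'<t}\|\Delta a\|$ be the length of the path of $a$. We have shown
$$\min_ip_i\ge\tfrac14\gamma\sqrt m\,L_t-K,\qquad L_t\ge\tfrac12\gamma\sqrt m\,\tau_t . \tag{5}$$
Thus $G\le Ke^{-\gamma^2m\tau/8}$, and moving the clock from $\tau_*/2$ to $\tau_*$ takes time more than $e^{m/C}$. So $\eta t\le e^{m/C}$ implies $\tau_t\le\tau_*$. By (4), $\eta t\ge1$ implies that $m\tau_t$ exceeds any prescribed constant once $m$ is large.

**Test error.** Let $F(x)=\langle a_t-a_0,\psi(x;W_0)\rangle/(\sqrt mL_t)$. By Lemma A.3,
$$|f(x;W_t)-\sqrt mL_tF(x)|\le K_0+Km\tau_t(\tau_t+m^{-1/3})^2\le\tfrac1{32}\gamma\sqrt mL_t .$$
With (5), this gives $yF\ge6\gamma/32$ on the sample, while $yF\le\gamma/32$ at every point misclassified by $W_t$.

Replace $\mu$ in the numerators of the features by the population mean $\mu_{\mathcal D}$. This changes $F$ by at most $2\|\mu-\mu_{\mathcal D}\|/\sqrt{\epsilon d}$. With probability $1-\delta/4$, the change is $O(\sqrt{\ln(2/\delta)/(\epsilon dn)})$. We may assume that this is at most $\gamma/32$, since the claimed bound is trivial otherwise.

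The modified $F$ lies in the class
$$x\mapsto m^{-1/2}\sum_j\omega_j\,\sigma(\langle v_j(0),x-\mu_{\mathcal D}\rangle),\qquad\|\omega\|\le\epsilon^{-1/2}.$$
This class is independent of the sample. Its feature vectors have norm at most $8/\sqrt d$, so its Rademacher complexity is at most $8/\sqrt{\epsilon dn}$. Apply the Rademacher bound (Shalev-Shwartz & Ben-David, 2014, Theorem 26.5 and Lemma 26.9) to the ramp loss that falls from $1$ at $2\gamma/32$ to $0$ at $5\gamma/32$. The empirical loss is zero, and the theorem follows. ∎

## C THE EARLY PHASE

Put $D=\gamma_*-\min_ip_i/B$ and $D_0=1/(300n^4)$.

**Lemma C.1.** There are $\rho_0,\eta_0,K>0$ and $T\ge4$, depending only on $n,d,\epsilon,\delta$, with the following property. Take an admissible $\rho_0$-clustered sample, $\eta\le\eta_0$ and $m\ge K$. Let $t_1$ be the first step with $\tau_{t_1}\ge T$. With probability at least $1-\delta/2$:

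1. $yf(x;W_t)\ge m\tau_t/K-K$ for all $t\le t_1$ and all $(x,y)$ with $\|x-yu\|\le\rho_0$;
2. at step $t_1$ we have $B\ge m$, $D\le D_0/2$ and $\|V\|_F^2\le KB$.

*Proof.* We choose $T$ in Step 4, using only $n,d,\epsilon$. Constants $K$ may depend on $T$.

Call $j$ *regular* if $|\langle v_j(0),u\rangle|\ge\iota$ and $\|v_j(0)\|\le1/\iota$. Write $o(1)$ for quantities that can be made arbitrarily small, uniformly over samples and over $t\le t_1$, by taking first $\iota$ and then $\rho_0,\eta_0,1/m$ small. By Markov's inequality, the sum of $R_j$ over irregular $j$ is $o(1)m$ with probability at least $1-\delta/8$.

**Step 1: the ODE.** For $s=\pm1$, let $J_s=\{j:s\langle v_j(0),u\rangle>0\}$. Define class clocks $\tau^s$, starting from $0$, by
$$\Delta\tau^s=\eta\kappa_s\hat{\mathbb E}[r\mathbf 1_{y=s}].$$
This is $\eta\gamma_*$ times the mean of $r$ over class $s$. Note that $\tau^s\le\sqrt2\tau$ and $\max_s\tau^s\ge\tau/3$.

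Put $\epsilon'=\epsilon/(4\gamma_*^2)$ and $h(\omega)=\omega/\sqrt{\omega^2+\epsilon'}$. For $j\in J_s$, put $\omega_j=s\langle v_j,u\rangle$.

If the clusters had radius zero, we would have $\bar x_i=2\gamma_*\hat y_iu$ and $z_{ji}=s\hat y_ih(\omega_j)$. For $\omega_j>0$, the neuron would be active exactly on class $s$, and (1) would read
$$\Delta(sa_j,\,c_j,\,\omega_j)=\Delta\tau^s\,\mathsf F(sa_j,c_j,\omega_j),\qquad \mathsf F(a,c,\omega)=\big(c\,h(\omega),\ a\,h(\omega),\ ac\,h'(\omega)\big).$$

Let $(a_j^\circ,c_j^\circ,\omega_j^\circ)(\theta)$ solve the ODE with field $\mathsf F$, starting from $(0,1,\omega_j(0))$. All three coordinates are nondecreasing. Also $(c^\circ_j)^2-(a_j^\circ)^2=1$ and $c_j^\circ\le e^\theta$.

Now let $j$ be regular, and suppose $\omega_j\ge\iota/2$. Since $\|v_j\|\le1/\iota+K$, its activation pattern on the two balls of radius $\rho_0$ is the same as at their centers. Thus $Y_j=(s(a_j-a_j(0)),c_j,\omega_j)$ satisfies
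$$\Delta Y_j=\Delta\tau^s\,\mathsf F(Y_j)+o(1)\Delta\tau .$$
The field is Lipschitz when $(a,c)$ is bounded. So the discrete Gronwall inequality gives
$$Y_j(t)=(a_j^\circ,c_j^\circ,\omega_j^\circ)(\tau^s_t)+o(1)\tau_t .$$
As $\omega_j^\circ\ge\iota$, the condition $\omega_j\ge\iota/2$ persists by induction.

**Step 2: outputs.** Define
$$P_s(\theta)=\frac{\kappa_s}m\sum_{j\in J_s}a_j^\circ c_j^\circ h(\omega_j^\circ).$$
The derivative of $ach$ along the ODE is $(a^2+c^2)h^2+a^2c^2h'^2$, which is at least $h(\omega_j(0))^2$. By the law of large numbers, with probability at least $1-\delta/8$,
$$\beta\le P_s'\le K\quad\text{on }[0,2T+2],$$
where $\beta>0$ depends only on $d,\epsilon$.

Split $a_j=a_j(0)+(a_j-a_j(0))$ in the definition of $f$. By Lemma A.3, the first part contributes $f(x;W_0)+o(1)m\tau$. In the second part, irregular neurons contribute $o(1)m\tau$, and Step 1 describes the regular ones. Hence, for $\|x-yu\|\le\rho_0$,
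$$\big|yf(x;W_t)-mP_y(\tau^y_t)\big|\le E_t:=K_0+o(1)m\tau_t . \tag{6}$$

**Step 3: the classes stay level.** Let $Q_t=P_+(\tau_t^+)-P_-(\tau_t^-)$, and let $L$ be a large constant.

Suppose $mQ_t>2E_t+L$. By (6), $p_i\ge L+\max(0,p_k)$ for every positive example $i$ and negative example $k$. So $r_i\le2e^{-L}r_k$, and therefore $\Delta\tau^+\le2e^{-L}\Delta\tau^-$. For $L$ large in terms of $K/\beta$, this means that $Q$ does not increase.

The symmetric statement also holds, and one step changes $Q$ by at most $K\eta$. Therefore
$$|Q_t|\le o(1)\tau_t+K/m+K\eta . \tag{7}$$
Since $\max_sP_s(\tau^s)\ge\beta\tau/3$, both classes satisfy
$$P_y(\tau^y_t)\ge\beta\tau_t/4-K/m-K\eta .$$
Initially $|p_i|\le K_0$, so $P_y(\tau_t^y)\ge\eta/K$ for $t\ge1$. We can therefore absorb the term $K\eta$ into the left side, obtaining $P_y(\tau_t^y)\ge\tau_t/K-K/m$. Together with (6), this proves item 1.

**Step 4: the normalized margin.** Along the ODE, $(\omega^2+\epsilon')^2-2\epsilon'a^2$ is constant and positive. Hence
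$$a(1-h)\le a(1-h^2)=\frac{a\epsilon'}{\omega^2+\epsilon'}\le\sqrt{\epsilon'} .$$
Since also $0\le c-a\le1$, we get
$$\tfrac12(a^2+c^2)-ach\le\tfrac12+\sqrt{\epsilon'}\,c .$$

Evaluate each ODE solution at its class clock at step $t_1$. Let $B^\circ=\frac12\sum_j((a_j^\circ)^2+(c_j^\circ)^2)$ and $A^\circ=\sum_ja_j^\circ c_j^\circ h(\omega_j^\circ)$. Then
$$B^\circ\ge A^\circ\ge m\beta T/5,\qquad A^\circ\ge B^\circ-m/2-\sqrt{2\epsilon'mB^\circ}.$$
By definition, $\gamma_*A^\circ=m(\pi_+P_++\pi_-P_-)$. So (6) and (7) give $\min_ip_i\ge\gamma_*A^\circ-o(1)m$. Step 1 gives $B=B^\circ+o(1)m$.

Choosing $T$ large now gives $B\ge m$ and $D\le D_0/2$. Finally, $\|V\|_F^2\le Km$ by Lemmas A.2 and A.3. ∎

## D ALIGNMENT

In this section the sample is admissible and $W$ is any point with $|a_j|<c_j$ for all $j$. Put $b_j=|a_j|c_j$ and $s_j=\operatorname{sgn}a_j$, with $\operatorname{sgn}0=1$. Note that $\sum_jb_j\le B$.

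**Lemma D.1.** We have $D\ge0$, and
$$\sum_jb_j\|z_j-s_j\hat y\|_n^2\le4n^2DB,\qquad \sum_j\frac{b_j}{N_j^2}\le\frac{5DB}\epsilon .$$

*Proof.* Fix $j$, and write $z=z_j$ and $s=s_j$. Let $I=\{i:y_i=s,\ z_i>0\}$ and $\pi_I=|I|/n$. As $\hat{\mathbb E}z=0$,
$$\hat{\mathbb E}[sy\,\sigma(z)]\le\hat{\mathbb E}[(\mathbf 1_I-\pi_I)z]\le\sqrt{\pi_I(1-\pi_I)}\,\|z\|_n .$$
Let $\mathrm{gap}_j=\gamma_*-\hat{\mathbb E}[sy\,\sigma(z)]$. There are two cases.

*Case 1: $I$ is all of class $s$.* Then $\mathbf 1_I-\pi_I=s\gamma_*\hat y$. So
$$\mathrm{gap}_j\ge\gamma_*\big(1-s\hat{\mathbb E}[\hat yz]\big)\ge\tfrac12\gamma_*\|z-s\hat y\|_n^2 .$$

*Case 2: $I$ is a proper subset.* By admissibility, either $I$ is empty or $\pi_s\le\frac12$. Either way,
$$\gamma_*^2-\pi_I(1-\pi_I)=(\pi_s-\pi_I)(1-\pi_s-\pi_I)\ge1/n^2 ,$$
so $\mathrm{gap}_j\ge1/n^2$.

Since $\|z-s\hat y\|_n\le2$, both cases give $\mathrm{gap}_j\ge\|z-s\hat y\|_n^2/(4n^2)$. Both also give
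$$\mathrm{gap}_j\ge\gamma_*(1-\|z\|_n)\ge\gamma_*\epsilon/(2N_j^2).$$
To finish, note that $\sum_jb_j\,\mathrm{gap}_j\le\gamma_*B-\hat{\mathbb E}p\le DB$. ∎

Call $j$ *aligned* if $\max_i|z_{ji}-s_j\hat y_i|\le\frac12$. An aligned neuron is active exactly on class $s_j$, and satisfies $\frac15\le|z_{ji}|\le2$ for all $i$.

**Lemma D.2.** If $D\le D_0$ and $0\le M\le\gamma_*$, then
$$(\gamma_*-M)^2B^2\le25\Big(B+\|w^*\|^2\sum_jN_j^2\Big)\Big(\sum_j(c_j\lambda_j-Ma_j)^2+\sum_{j\text{ aligned}}\|g_j\|^2\Big).$$

*Proof.* A non-aligned neuron has $\|z_j-s_j\hat y\|_n^2\ge1/(4n)$. By Lemma D.1, such neurons have total weight $\sum b_j\le16n^3DB$.

Let $\mathcal A_s$ be the set of aligned neurons of sign $s$. At an example of class $s$,
$$(\gamma_*-D)B\le p_i\le2\sum_{j\in\mathcal A_s}b_j+16n^{7/2}DB .$$
Hence $\sum_{j\in\mathcal A_s}b_j\ge B/5$ for both signs.

Choose $s$ with $\hat{\mathbb E}[q\mathbf 1_{y=s}]\ge\pi_s$. For $j\in\mathcal A_s$,
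$$\langle w^*,g_j\rangle=\frac{a_jc_j}{N_j}\Big(\kappa_s\hat{\mathbb E}[q\mathbf 1_{y=s}]-\lambda_j\hat{\mathbb E}[z_j\hat y]\Big),$$
and the bracket is at least $\gamma_*-|\lambda_j|$. Therefore
$$b_j(\gamma_*-|\lambda_j|)\le\|w^*\|N_j\|g_j\| .$$
Since $|a_j|<c_j$, we also have
$$b_j(|\lambda_j|-M)\le|a_j|\,|c_j\lambda_j-Ma_j| .$$
Add these two inequalities, sum over $\mathcal A_s$, and apply Cauchy–Schwarz with $\|a\|^2\le B$. ∎

## E GRADIENT DESCENT ACROSS KINKS

The first lemma says that many small subgradient steps lose almost nothing at the kinks.

**Lemma E.1.** Let $\phi(v)=\langle w,v\rangle+\sum_{i\le n}\alpha_i\sigma(\langle v,\bar x_i\rangle)$, where $\|w\|+4\sum_i|\alpha_i|\le A$. Suppose that
$$v_{t+1}=v_t+\eta'(\hat g_t+\xi_t),\qquad \hat g_t=w+\sum_i\alpha_i\sigma'(\langle v_t,\bar x_i\rangle)\bar x_i,\qquad\|\xi_t\|\le\xi .$$
Then
$$\phi(v_k)-\phi(v_0)\ge-\eta'k\big(\xi^2+6^nA(A+\xi)k^{-1/n}\big).$$

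*Proof.* Each $\langle v_t,\bar x_i\rangle$ moves by at most $\vartheta=4\eta'(A+\xi)$ per step. Say that $i$ *switches* on an interval of steps if its values there, endpoints included, are neither all positive nor all negative. Define the *loss* of an interval $[t,t']$ as $\phi(v_t)-\phi(v_{t'})-\eta'(t'-t)\xi^2$. Losses add over adjacent intervals.

Suppose every switching index has $|\langle v,\bar x_i\rangle|\le R$ at both endpoints. Let $\bar g$ and $\bar\xi$ be the averages of $\hat g$ and $\xi$ over the steps of the interval. Then $\phi(v_{t'})-\phi(v_t)$ differs from $\langle\bar g,v_{t'}-v_t\rangle$ by at most $2R\sum_i|\alpha_i|$, since only switching indices contribute to the difference. Moreover
$$\langle\bar g,v_{t'}-v_t\rangle=\eta'(t'-t)\langle\bar g,\bar g+\bar\xi\rangle\ge-\eta'(t'-t)\xi^2 .$$
So such an interval has loss at most $AR/2$.

Let $L=\lceil k^{1/n}\rceil$. We claim that an interval of length at most $L^\nu$, with at most $\nu$ switching indices, has loss at most
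$$\tfrac14(3^\nu-1)A\vartheta L^{\nu-1}.$$
For $\nu=0$ this is the preceding bound with $R=0$.

For $\nu\ge1$, call a step *central* if all switching indices have $|\langle v,\bar x_i\rangle|\le\vartheta L^{\nu-1}$ there. The stretch from the first to the last central step, if there is one, has loss at most $\frac12A\vartheta L^{\nu-1}$.

Cut the remainder into at most $3L$ pieces of length at most $L^{\nu-1}$. Each piece contains a non-central step. At that step, one of the switching indices is too far from zero to switch within the piece. So the claim for $\nu-1$ applies to every piece, and adding the losses proves the claim for $\nu$.

Take $\nu=n$ and use $L\le2k^{1/n}$. ∎

Put $\Lambda=-\ln G$. When $\min_ip_i\ge0$,
$$\min_ip_i\le\Lambda\le\min_ip_i+\ln(2n). \tag{8}$$
Below, $O^*(x)$ denotes a quantity bounded by $KB^Kx$.

**Lemma E.2.** Fix a constant $K_V$. Suppose an iterate has $B\ge m$, $D\le D_0$ and $\|V\|_F^2\le K_VB$, with $m$ large. Run
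$$k=\lceil G^{-1/2}/\eta\rceil$$
further steps, and put $H=k\eta G$. All these iterates stay within $O^*(H)$ of the starting point, and the clock advances by $H(1+O^*(H))$. The total changes satisfy
$$\Delta B=2H\,\hat{\mathbb E}[qp]+O^*(H^2),\qquad \Delta\|V\|_F^2\le2\sqrt nBH+O^*(H^2),$$
$$\Delta\Lambda\ge H\Big(\sum_j(a_j^2+c_j^2)\lambda_j^2+\sum_{j\text{ aligned}}\|g_j\|^2-1\Big).$$
The right sides are evaluated at the start of the block.

*Proof.* We have $G\le e^{-0.4B}$, $\sqrt G\le H\le2\sqrt G$ and $k\ge e^{B/5}$. Thus $O^*(H)$ and $O^*(k^{-1/n})$ tend to zero as $m\to\infty$. Sums over neurons cost a factor $m\le B$, which $O^*$ absorbs.

As long as $G$ and $B$ remain below twice their starting values, each step has length $O^*(\eta G)$. Then $W$ and $p$ have moved by $O^*(H)$, and each $r_i$ has changed by a factor $1+O^*(H)$. By induction this holds throughout the block. Summing (1) gives
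$$\Delta a_j=Hc_j\lambda_j+O^*(H^2),\qquad\Delta c_j=Ha_j\lambda_j+O^*(H^2).$$
These and (2) give the claims about $B$ and $V$.

Freeze all coefficients at the start of the block, and define
$$\phi_j(v)=\frac{a_jc_j}{N_j}\,\hat{\mathbb E}\big[qy\,\sigma(\langle v,\bar x\rangle)-\lambda_jz_j\langle v,\bar x\rangle\big].$$
As a function of $p$, $\Lambda$ has bounded Hessian and partial derivatives $q_i(1-r_i)/n$. Since $r_i\le nH^2$,
$$\Delta\Lambda=\hat{\mathbb E}[q\Delta p]+O^*(H^2).$$
Each neuron is the product of the smooth factor $a_jc_j/N_j$ and the Lipschitz factor $\sigma(\langle v_j,\bar x_i\rangle)$. Expanding the smooth factor to first order gives
$$\hat{\mathbb E}[q\Delta p]=\sum_j\lambda_j(c_j\Delta a_j+a_j\Delta c_j)+\sum_j\Delta\phi_j(v_j)+O^*(H^2).$$
The first sum equals $H\sum_j(a_j^2+c_j^2)\lambda_j^2+O^*(H^2)$.

An aligned neuron meets no kink during the block, so $\Delta\phi_j=H\|g_j\|^2+O^*(H^2)$. For any other neuron, Lemma E.1 applies with $\eta'=\eta G$, $A=O^*(1)$ and $\xi=O^*(H)$. It gives $\Delta\phi_j\ge-H\,O^*(H+k^{-1/n})$. For large $m$, all the errors together are at most $H$. ∎

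## F THE LATE PHASE

**Lemma F.1.** On the event of Lemma C.1, for $m$ large, we have $D\le\min(D_0,K/\tau_t)$ at every step $t\ge t_1$.

*Proof.* Let $K_1=2\ln(2n)+2$, and define
$$M=\Lambda/B,\qquad \Psi=\gamma_*-M+8K_1/B .$$
By (8), $D+1/B\le\Psi\le D+8K_1/B$.

Run consecutive blocks from step $t_1$. We show by induction that at the start of each block,
$$\Psi\le D_0,\qquad B\ge m,\qquad \|V\|_F^2\le K_VB .$$
Lemma C.1 gives the base case, for a constant $K_V\ge6\sqrt n$.

Lemma E.2 gives $HB/2\le\Delta B\le B$ and $\Delta\|V\|_F^2\le6\sqrt n\,\Delta B$. So the last two conditions are preserved.

For the first, put $S=\sum_j[(c_j\lambda_j-Ma_j)^2+(a_j\lambda_j-Mc_j)^2]$. By (2),
$$\sum_j(a_j^2+c_j^2)\lambda_j^2=S+4M\,\hat{\mathbb E}[qp]-2M\Lambda .$$
By (8), $0\le M\le1$ and $\Lambda-\hat{\mathbb E}[qp]\le\ln(2n)$. Lemma E.2 therefore gives
$$\Delta\Lambda-M\Delta B\ge H\Big(S+\sum_{j\text{ aligned}}\|g_j\|^2-K_1\Big).$$
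Since $\sum_jN_j^2\le m\epsilon+16\|V\|_F^2\le KB$, Lemma D.2 bounds the right side below by
$$H\big((\gamma_*-M)_+^2B/K-K_1\big).$$

Now $\Delta M=(\Delta\Lambda-M\Delta B)/(B+\Delta B)$ and $\Delta(1/B)\le-H/(4B)$. Hence
$$\Delta\Psi\le-H\Big(\frac{(\gamma_*-M)_+^2}{2K}+\frac{K_1}B\Big)\le-\frac{H\Psi^2}{K'}$$
for a constant $K'$. The last inequality uses $0<\Psi\le(\gamma_*-M)_++8K_1/B$ and $8K_1/B\le1$. This closes the induction.

It also shows that $1/\Psi$ grows by at least $H/K'$ in each block, while the clock grows by at most $2H$. Inside a block, $D$ changes by $O^*(H)\le1/B$, so it stays below the value of $\Psi$ at the start of that block. The lemma follows. ∎

*Proof of Theorem 2.2.* **Items 1 and 2.** By (4), if $\eta t\ge C_0/m$ with $C_0$ large, then $m\tau_t$ is large enough to make the bound in Lemma C.1(1) positive.

That bound also gives $G\le Ke^{-m\tau/K}$ up to step $t_1$. Moving the clock from $T/2$ to $T$ therefore takes time at least $e^{m/C_0}$. This proves item 2, and item 1 up to step $t_1$. After $t_1$, Lemma F.1 gives $\min_ip_i>0$.

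**The unseen part of the initialization.** Let $\Pi$ be the projection onto the span of the $\bar x_i$. By (1), $v_j^\perp=(I-\Pi)v_j$ never changes. The trajectory of $(a,c,(\Pi v_j)_j)$ does not involve the $v_j^\perp$, and so is independent of them.

Consider the weighted average
$$Z_t=\sum_j\frac{a_j^2+c_j^2}{2B}\,\|v_j^\perp\|^6 .$$
At the first step where the clock reaches an integer $k\ge1$, its conditional expectation given that trajectory is at most $15$. By Markov's inequality and a union bound, with probability at least $1-\delta/4$ it is at most $100k^2/\delta$ at that step, for every $k$.

By Lemma A.1, it follows that $Z_t\le K\tau_t^2$ for all $t\ge t_1$. Jensen's inequality gives
$$\sum_jb_j\|v_j^\perp\|^2\le KB\tau_t^{2/3}. \tag{9}$$

**Item 3.** The vector $\Pi v_j/N_j-s_jw^*$ lies in the range of $\Sigma$, and its $\Sigma$-seminorm is $\|z_j-s_j\hat y\|_n$. So Cauchy–Schwarz, Lemmas D.1 and F.1, and (9) give
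$$\sum_jb_j\Big\|\frac{v_j}{N_j}-s_jw^*\Big\|\le K\sum_jb_j\|z_j-s_j\hat y\|_n+\Big(\sum_jb_j\|v_j^\perp\|^2\Big)^{1/2}\Big(\sum_j\frac{b_j}{N_j^2}\Big)^{1/2}\le KB\tau_t^{-1/6}.$$
Let $B_\pm=\sum_{j:s_j=\pm1}b_j$. For all $\|x\|\le2$, we obtain
$$\big|f(x;W_t)-B_+\sigma(\langle w^*,\bar x\rangle)+B_-\sigma(-\langle w^*,\bar x\rangle)\big|\le KB\tau_t^{-1/6}.$$
At a training point of class $s$, this gives $\kappa_sB_s\ge(\gamma_*-K\tau_t^{-1/6})B$. Since $\gamma_*/\kappa_s=\pi_s$ and $B_++B_-\le B$, we get $|B_s/B-\pi_s|\le K\tau_t^{-1/6}$.

The supremum in item 3 is thus at most $K\tau_t^{-1/6}$. By (3), $\eta t\ge e^{Cm}$ forces $\tau_t$ above any prescribed constant, for a suitable $C$ independent of $m$. ∎

## G COMPUTATIONS ON THE DECOY DATASET

*Proof of Proposition 1.1.* **Item 1.** Take $\bar a_j=\operatorname{sgn}\langle v_j(0),u\rangle/\sqrt m$, and use the notation of Appendix C. If $\rho=0$, then as $m\to\infty$,
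$$\frac{y_i\langle\bar a,\psi(x_i;W_0)\rangle}{\sqrt m}\to\frac{\kappa_{y_i}}2\,\mathbb E\,h(|\omega|),\qquad\omega\sim\mathcal N(0,1/d).$$
We have $\Pr[|\omega|\ge d^{-1/2}]\ge0.317$, $\kappa_{y_i}\ge1/\sqrt2$ and $\epsilon'\le9\epsilon/8$. So the limit exceeds $0.105/\sqrt{1+\epsilon d}$. A positive radius changes feature $j$ by at most $K\rho R_j$, which is negligible for small $\rho$.

**Item 2.** The vector $w^\circ=(e_2+2\sum_{k\ge3}e_k)/\rho$ satisfies $\langle w^\circ,x\rangle=y$ on the whole support. So $w^\circ/(2\gamma_*)$ solves the system in Definition 1.1, and the sample is admissible.

The training points $P$ and $P'$ have the same label and differ by $\rho e_1$. Hence $w^*\perp e_1$. The vector $w^*$ lies in the span of the $\bar x_i$, so also $w^*\perp e_k$ for every unseen $k$. Finally,
$$yX_k=-yP+y(2e_1+\rho e_k).$$
Thus $\langle w^*,\cdot-\mu\rangle$ takes the same value at $yX_k$ as at the training point $-yP$. That value is $-y\kappa_{-y}$. ∎

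*Proof of Theorem 2.3.* A balanced sample from $\mathcal D_1$ misses one of $P,P',-P$ with probability at most $3e^{-\alpha n/8}$.

An i.i.d. sample from $\mathcal D_2$ misses $P$ or $P'$ with probability at most $2e^{-\alpha n/10}$. By Hoeffding's inequality, it has $\pi_+\in[\frac12-\alpha,\frac12]$ except with probability $2e^{-\alpha^2n/2}$.

So in both cases Proposition 1.1(2) applies, except with probability $4e^{-\alpha^2n/2}\le\delta/2$. Apply Theorem 2.2 with confidence $\delta/2$, tolerance $\zeta=0.4$ and $2\rho\le\rho_0$. There are finitely many possible samples, so one constant $C$ serves for all of them.

Items 1 and 2 of Theorem 2.2 give the zero training and test errors. For $\eta t\ge e^{Cm}$, item 3 shows that at every unseen $x=yX_k$,
$$\frac{yf(x;W_t)}{B_t}\le-\pi_{-y}\kappa_{-y}+0.4=-\gamma_*+0.4<0 .$$
At most a fraction $n/(d-2)\le\alpha/2$ of the indices $k$ are seen. The misclassified points therefore have mass at least $(1-\alpha/2)^2\ge1-\alpha$ under $\mathcal D_1$, and at least $\frac{1-\alpha}2(1-\alpha)\ge\frac12-\alpha$ under $\mathcal D_2$. ∎
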